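\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\adv}{adv}

\title{Over-Parametrization Can Be Necessary for Generalization,\\ and Gradient Descent Uses It Almost Optimally}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wider networks often have lower test error even when a narrow network fits the training set and represents the target exactly. This is usually attributed to the training algorithm, or to the smaller norms available to wide networks. We prove that width can be needed by every algorithm. For a general family of two-class Gaussian problems in high dimension, we determine the best test error attainable with $h$ units in the first layer, over all learning algorithms, depths and activations. It keeps falling until $h$ reaches the sample size, even when four ReLUs classify perfectly. We also find the exact limiting test error of gradient descent on two layer ReLU networks trained with sign-flip augmentation. At widths well below the sample size, it needs only $\kappa$ times as many units as the best algorithm, where $\kappa\to\pi-2$ as the training loss is taken to zero. At widths well above the sample size, it is optimal. Its Frobenius norms, path norm and margins are asymptotically the same along the whole curve. As a consequence, a constant factor in width can separate a sample complexity linear in the dimension from one independent of it.
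\end{abstract}

\section{Introduction}

Adding hidden units to a network that already fits its training set often improves its test error. The simplest explanation would be that the narrow network cannot represent the target. Neyshabur, Tomioka and Srebro \cite{nts} tested this by relabeling image data with a narrow network, so that the approximation error was zero. The test error still fell with the width. Why should a wide network be better at learning a narrow one?

Neyshabur, Li, Bhojanapalli, LeCun and Srebro \cite{source} proposed an answer based on capacity. They bounded the generalization error of two layer ReLU networks using each unit's distance from initialization and the norm of its outgoing weights, and found experimentally that this measure decreases with the width. Their bound has since been sharpened \cite{dg,lx}. Other explanations concern the training algorithm: width averages out the randomness of the initialization \cite{geiger}, or improves the chance that some unit starts in a good position \cite{bg,edelman}. All of these leave open the possibility that a better algorithm would do as well with a narrow network.

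We rule out this possibility for a basic family of problems: distinguishing two centered Gaussian classes by their covariances, in high dimension. The obstacle is geometric. A learner that does not know the orientation of the problem has no preferred direction outside the span of its training inputs. The two classes may be perfectly separated along some directions of $\R^d$, while differing only slightly along \emph{every} direction of that span. Each hidden unit can then collect only a small amount of evidence about the label, however it is trained, and a reliable prediction requires many units. We show that gradient descent spreads its units over the span so that each collects nearly the maximum possible amount.

\textbf{Contributions:} Below, $m$ is the sample size, $d$ is the dimension, $\Phi$ is the standard normal distribution function, and $\delta$ measures the average difference between the class covariances.
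\begin{itemize}
\item We show that gradient descent on both layers of a ReLU network of width $h$ fits the training set once $h\gg\log m$, and has test error $\Phi\big(-\delta/\sqrt{2\kappa/h+2/m}\big)+o(1)$ for an explicit constant $\kappa$ (Theorem~\ref{thm:gd}). The complexity measure of \cite{source} is asymptotically constant in $h$ (Theorem~\ref{thm:norms}).
\item We prove that the best test error of \emph{any} learner whose first layer has $h$ units is $\Phi\big(-\delta\sqrt{\min(h,m)/2}\big)+o(1)$ (Theorem~\ref{thm:opt}). There is no restriction on its running time, weights or later layers.
\item For every large $h$ we give a problem, solved exactly by four ReLUs, on which every learner of width $h$ needs $\Omega(d/\sqrt h)$ examples, while gradient descent at width $O(h)$ needs only $O(h)$ examples (Corollary~\ref{cor:gap}).
\item We extend the lower bound to arbitrary architectures, in terms of description length or VC dimension, and to samples much larger than the dimension (Section~\ref{sec:large}).
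\end{itemize}

\subsection{Preliminaries}

A two layer ReLU network of width $h$ is a function $f(x)=\sum_{j=1}^h v_j[\inner{u_j}{x}]_+$ on $\R^d$. The matrix $U$ has rows $u_j$. For labels $y\in\{\pm1\}$ the test error is $L_0(f)=\Pr[yf(x)\le0]$. We write $\norm{\cdot}_2$ for the spectral norm, $a\ll b$ for $a/b\to0$, and $o_P,O_P$ for orders of magnitude in probability.

\textbf{Data.} Let $\Delta$ be any symmetric $d\times d$ matrix with $\norm{\Delta}_2\le1$ and $\tr\Delta=0$. Under $\calD_\Delta$ the label is uniform and
\[
x\mid y\ \sim\ N\big(0,(I+y\Delta)/d\big).\qquad\text{We set}\quad\delta=\tr(\Delta^2)/d .
\]
Any two equally likely centered Gaussian classes take this form after whitening. The trace condition says that they have the same mean squared norm. The training set $\calS=\{(x_i,y_i)\}_{i=1}^m$ has $n=m/2$ independent inputs from each class, which are the rows of a matrix $X$. We write $e_1,\dots,e_m$ for the orthonormalized inputs, that is, the rows of $(XX^\top)^{-1/2}X$.

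We call $\Delta$ \emph{realizable} if it has unit eigenvectors $w_+,w_-$ with eigenvalues $+1,-1$. Inputs of class $y$ are then orthogonal to $w_{-y}$, so
\[
f^*(x)=|\inner{w_+}{x}|-|\inner{w_-}{x}|,
\]
a network of four ReLUs, has zero test error. Realizable matrices exist for every $\delta\in[2/d,1/2]$.

\textbf{Learners.} A learner is any measurable, possibly randomized, map from $\calS$ to a classifier. It may know $\Delta$ up to orientation. Formally, its \emph{risk} is its expected test error when the data come from $\calD_{O\Delta O^\top}$, for a uniformly random orthogonal matrix $O$ that it is not told. A lower bound on the risk holds for at least one orientation. For rotation equivariant learners, such as gradient descent from a Gaussian initialization, the expected test error equals the risk at every orientation.

A learner has \emph{width $h$} if its output has the form $x\mapsto\phi(Ux)$, where it chooses both $U\in\R^{h\times d}$ and an arbitrary function $\phi$. This covers feedforward networks of any depth, with any activations and biases, whose first layer has $h$ units.

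Unless stated otherwise, limits are taken along any sequence of problems with
\begin{equation}\label{eq:regime}
m\to\infty,\qquad d\ge m^4,\qquad\delta\to0 .
\end{equation}

\section{Generalization of Trained Two Layer ReLU Networks}

Since $x$ and $-x$ have the same distribution within each class, we augment the training set by sign flips. We minimize the cross-entropy loss
\[
\hat L(f)=\frac1{2m}\sum_{i=1}^m\sum_{\tau=\pm1}\ell\big(y_if(\tau x_i)\big),\qquad\ell(q)=\log(1+e^{-q}).
\]
The width is even. The initial weights are independent vectors $u_j^0\sim N(0,\sigma^2I/(hd))$ and $v_j^0=\varsigma_j\sigma/\sqrt h$, where half of the signs $\varsigma_j\in\{\pm1\}$ are positive. We run gradient descent on both layers with one step size $\eta$ and no regularization, taking the derivative of the ReLU at zero to be zero. As in the experiments of \cite{source}, training stops when the loss first falls to a fixed level. We write this level as $\ell(\gamma)$ with $\gamma>0$. We assume
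\begin{equation}\label{eq:hyper}
\log m\ll h\ll m^2,\qquad\sigma\le1/m,\qquad(\eta+m^{-1/2})\log(1/\sigma)\to0 .
\end{equation}
For instance, $\sigma=\eta=1/m$ is allowed. Two constants describe the outcome:
\[
\lambda=\int_0^1\sqrt{\frac{1+e^{\gamma r^2}}{1+e^{\gamma}}}\,dr\in(0,1),\qquad\kappa=\pi-2+\pi\lambda^2 .
\]

\subsection{What the Hidden Units Learn}

We first describe the trained weights. This step needs only that the inputs are nearly orthonormal, which holds with high probability under \eqref{eq:regime}. Let
\[
\epsilon_{ji}=\sign\inner{u_j^0}{x_i},\qquad\chi_i=\frac2h\sum_{j:\varsigma_j=y_i}\epsilon_{ji},\qquad\rho=\frac1{\sqrt{\min(h,m)}} .
\]

\begin{lemma}\label{lem:weights}
Let $m\to\infty$, assume \eqref{eq:hyper}, and fix balanced training sets with $\norm{XX^\top-I}_2=O(m^{-3/2})$. With probability $1-o(1)$, gradient descent stops and has zero training error. Its $2m$ training margins equal $\gamma+o_P(1)$ in root mean square, and its weights satisfy $\norm{v-\bar v}+\norm{U-\bar U}_F=o_P(\rho n^{1/4})$, where
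\[
\bar v_j=\frac{\varsigma_jAn^{1/4}}{\sqrt h},\qquad
\bar u_j=\frac{B}{n^{1/4}\sqrt h}\sum_{i:y_i=\varsigma_j}\big(\epsilon_{ji}-(1-\Lambda)\chi_i\big)e_i
\]
for scalars $A,B=2\sqrt\gamma+o_P(1)$ and $\Lambda=\lambda+o_P(1)$.
\end{lemma}

All proofs are in Appendix~\ref{sec:proofs}. To first order, each unit is a randomly signed sum of the examples of one class. Together these units estimate the length of the projection of a test point onto the span of that class, much like the sketch of Alon, Matias and Szegedy \cite{ams}. The network predicts the class with the longer projection. The correction involving $\chi_i$ is small, but it affects the test error at leading order. It cancels part of the linear component of the ReLUs, which here carries only noise.

\subsection{Test Error}

\begin{theorem}\label{thm:gd}
Assume \eqref{eq:regime} and \eqref{eq:hyper}. On data from $\calD_\Delta$, the network $f$ returned by gradient descent has zero training error with probability $1-o(1)$, and
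\[
\E\,L_0(f)=\Phi\left(-\frac{\delta}{\sqrt{2\kappa/h+2/m}}\right)+o(1).
\]
\end{theorem}

For example, let $\Delta$ be realizable with $\delta^2=(\log m)/m$. Four units represent the target, and $\log^2m$ units suffice for gradient descent to fit the sample. Yet the test error tends to $1/2$ when $h\ll m/\log m$, and to $0$ when $h\gg m/\log m$. The norms of the network do not register this change.

\begin{theorem}\label{thm:norms}
In the setting of Theorem~\ref{thm:gd}, each of
\[
\sum_j|v_j|\norm{u_j-u_j^0},\qquad\sum_j|v_j|\norm{u_j},\qquad\norm v\norm{U-U^0}_F,\qquad\norm v\norm U_F
\]
equals $(1+o_P(1))\gamma\sqrt{8m}$. Moreover, with probability $1-o(1)$, every two layer ReLU network of any width with $\hat L\le\ell(\gamma)$ has $\sum_j|v_j|\norm{u_j}\ge(1-o(1))\gamma\sqrt{8m}$.
\end{theorem}

\subsection{Comparison with Existing Results}

The first quantity in Theorem~\ref{thm:norms} is the sum of unit impact times unit capacity from \cite{source}, which left open whether training makes it small. In our setting gradient descent asymptotically minimizes it, at every width in \eqref{eq:hyper}. The same value is therefore shared by networks that predict almost perfectly and networks that guess. Nagarajan and Kolter \cite{nk} showed that uniform convergence can fail to explain a small test error. Theorems~\ref{thm:gd} and~\ref{thm:norms} show that these norms can also miss its entire dependence on width.

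Sharp descriptions of test error against width are known for random features \cite{mm} and neural tangent models \cite{mz}, where the features are fixed. Here the hidden weights move far from their initial values. Benefits of width for trained hidden units were proved for XOR detection \cite{bg} and, under sparse initialization, for parities \cite{edelman}. In both cases the difficulty for narrow networks lies in optimization. Our use of near orthogonality to keep activation patterns stable follows earlier analyses of gradient methods on such data \cite{bpf,frei,kou}.

\section{Lower Bound}

We now show that the curve in Theorem~\ref{thm:gd} is almost entirely dictated by the learning problem.

\begin{theorem}\label{thm:opt}
Assume \eqref{eq:regime}. For any $h\ge1$, the infimum of the risk over all learners of width $h$ is
\[
\Phi\left(-\delta\sqrt{\min(h,m)/2}\right)+o(1).
\]
\end{theorem}

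For $h\gg m$ the two formulas agree. Since every classifier has width $d$, a wide network trained by gradient descent is asymptotically optimal among all learners. For $h\ll m$, gradient descent at width $h$ matches the best learner of width $h/\kappa$. At the stopping loss $0.01$ used in \cite{source} we have $\kappa\approx1.43$. As $\gamma\to\infty$ we have $\lambda\to0$, so $\kappa\to\pi-2\approx1.14$. This last factor is the classical cost of estimating a Gaussian scale from absolute values in place of squares \cite{fisher}.

The next bound is not asymptotic. It shows that narrow networks continue to fail on much larger samples.

\begin{theorem}\label{thm:finite}
There is an absolute constant $C$ such that, for all $m,h,d$ and $\Delta$, every learner of width $h$ has risk at least
\[
\frac12-C\left(\delta\sqrt h+\frac{m\sqrt h}d+\frac h{\sqrt d}\right).
\]
\end{theorem}

\begin{corollary}\label{cor:gap}
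For every $\varepsilon\in(0,1/2)$ there is $C$ such that, for all $h\ge C$ and $d\ge Ch^4$, some realizable $\Delta$ has both of the following properties.
\begin{enumerate}
\item Every learner of width $h$ that uses at most $d/(C\sqrt h)$ examples has risk at least $1/2-\varepsilon$.
\item Gradient descent, with at most $Ch$ hidden units and at most $Ch$ examples, has expected test error at most $\varepsilon$ at every orientation.
\end{enumerate}
\end{corollary}

For fixed $h$ this gap is as large as possible in $d$. Networks of four ReLUs have VC dimension $O(d)$, so fitting one to $O_\varepsilon(d)$ examples succeeds.

\paragraph{Comparison with existing results.}
Bubeck and Sellke \cite{bs} proved that over-parametrization is necessary for fitting noisy labels with a small Lipschitz constant. Ghosh and Belkin \cite{gb} proved that linear predictors need it to fit below the noise level while keeping near-optimal test loss. Our bounds concern test error alone, apply to noiseless labels, and do not require the learner to fit anything. Restricting a learner to the target's own class is known to be costly in multiclass and adversarially robust learning \cite{dss,mhs}. Corollary~\ref{cor:gap} gives such a separation between any large width and a constant multiple of it. The idea that rotation invariance confines a learner to the span of its sample comes from \cite{ng,wv}. What we add is that all directions in this span are weak, which turns that constraint into a bound on the value of each unit.

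\section{Other Architectures and Large Values of $m$}\label{sec:large}

Sparse connections or shared weights allow a wide first layer with few parameters. The following theorem shows that they do not avoid the cost. Let $I(\hat f;\calS)$ be the mutual information between the output classifier and the training set. It is at most the number of bits used to store the model.

\begin{theorem}\label{thm:bits}
Assume \eqref{eq:regime}. There is an absolute constant $C$ such that every learner has risk at least
\[
\frac12-C\delta\sqrt{I(\hat f;\calS)/d}-o(1),
\]
where $o(1)$ does not depend on the learner. If the output lies in a fixed class of VC dimension $p\ge1$, the same bound holds with $p(\delta^2m+\log m)$ in place of $I(\hat f;\calS)$.
\end{theorem}

In the example after Theorem~\ref{thm:gd}, any constant advantage over guessing thus requires $\Omega(md/\log m)$ bits and VC dimension $\Omega(md/\log^2m)$. A ReLU architecture with $W$ real weights and depth $L$ has VC dimension $O(WL\log W)$ \cite{bhlm}. At bounded depth it therefore needs $md$ weights, up to logarithmic factors. Gradient descent succeeds with $O(md)$.

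The need for a large model persists when $m$ is much larger than $d$. Take $N=2^r$ equally likely groups, and append to each input a code in $\{\pm1\}^r$ for its group. Give each group an independently rotated copy of $\calD_\Delta$ and a balanced sample of size $m_0$, so that $m=Nm_0$.

\begin{corollary}\label{cor:groups}
Let $m_0\to\infty$ and $d\ge m_0^4$, let $r$ be arbitrary, and let $\Delta$ be realizable with $\delta^2=(\log m_0)/m_0$. Some two layer ReLU network with biases and $4m/m_0$ units has test error $o(1)$, and some learner that outputs such a network with $2m$ units has risk $o(1)$. Every learner with $I(\hat f;\calS)\ll md/\log m_0$ has risk at least $1/2-o(1)$.
\end{corollary}

The earlier results closest to this paper concern memorization. Brown et al.\ \cite{bbfst} first showed that accurate learning of certain clustered tasks requires retaining $\Omega(md)$ bits about the sample. Brown, Bun and Smith \cite{bbs} proved streaming memory bounds far above the size of the best classifier. Feldman, Kornowski and Lyu \cite{fkl} obtained tradeoffs between memorization and sample size. The order $md$ in this section is therefore known for other problems. The new points are the exact dependence on width for real weights, a target of four units, and the near optimality of gradient descent.

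\section{Discussion}

In the problems studied here, test error falls with width because each unit can extract only a limited amount of evidence about the label. No training procedure removes this limit, and gradient descent nearly attains it. Unlabeled data does remove it, in line with \cite{asilis}. For realizable $\Delta$, label $O(d/\varepsilon^2)$ fresh inputs with the wide network and choose the four-unit network that agrees with it most often. By uniform convergence and the triangle inequality, its expected error is at most twice that of the wide network, plus $\varepsilon$. Training a wide network and distilling it can thus succeed where every narrow learner using only the labeled sample fails.

The exact curves have a restricted scope. They assume centered Gaussian classes and $d\ge m^4$. The analysis of gradient descent also uses sign flips, a small initialization and a fixed stopping loss. We do not claim that this mechanism accounts for the image experiments in \cite{nts,source}. The main question we leave open is whether gradient descent uses its width near optimally when $m\gg d$.

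\appendix
\section{Proofs}\label{sec:proofs}

The positive constants $C,c$ may change from line to line. We use the following consequence of Pinsker's inequality and the formula for the Gaussian relative entropy: if $\Sigma\succeq I/2$ and $\Sigma'\succeq0$, then
\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}\big(N(0,\Sigma),N(0,\Sigma')\big)\le C\norm{\Sigma-\Sigma'}_F .
\end{equation}

\subsection{The Span of the Training Set}

Let $Y=\mathrm{diag}(y_1,\dots,y_m)$.

\begin{lemma}\label{lem:gram}
Let $\calS$ be drawn from $\calD_\Delta$ and let $t\ge m$. With probability at least $1-4e^{-t}$,
\[
\norm{XX^\top-I}_2\le C\big(\sqrt{t/d}+t/d\big),\qquad
\norm{X\Delta X^\top-\delta Y}_2\le C\big(\sqrt{\delta t/d}+t/d\big).
\]
\end{lemma}
\begin{proof}
For a unit vector $a\in\R^m$, the vector $\xi=X^\top a$ is centered Gaussian with covariance $(I+(a^\top Ya)\Delta)/d\preceq2I/d$. Thus $\E\norm\xi^2=1$ and $\E\,\xi^\top\Delta\xi=\delta a^\top Ya$. By the Hanson--Wright inequality \cite{vershynin}, $\xi^\top M\xi$ is within $C(\norm M_F\sqrt t+\norm M_2t)/d$ of its mean with probability at least $1-2e^{-4t}$. Apply this with $M=I$ and $M=\Delta$ on a $1/4$-net of the sphere of size at most $9^m$. The spectral norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net.
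\end{proof}

The next lemma describes a test point as it appears to a learner that has seen only $\calS$.

\begin{lemma}\label{lem:test}
Assume \eqref{eq:regime}, let the orientation be uniformly random, and put $J=\sum_iy_ie_ie_i^\top$. The joint law of $\calS$ and a test example $(x,y)$ changes by $o(1)$ in total variation if, given $\calS$ and $y$, we instead draw
\begin{equation}\label{eq:surrogate}
x\sim N\big(0,(I+y\delta J)/d\big).
\end{equation}
\end{lemma}
\begin{proof}
Write $x_i=O\tilde x_i$ and $x=O\tilde x$, where the unrotated inputs come from $\calD_\Delta$. Let $\tilde E=(\tilde X\tilde X^\top)^{-1/2}\tilde X$, let $P=\tilde E^\top\tilde E$ and $P^\perp=I-P$. Condition on $\tilde X$, $X$ and $y$. Then $O$ is determined on the range of $P$, and is a uniformly random isometry between the orthogonal complements of the two spans. So $(\inner{e_i}x)_i=\tilde E\tilde x$, and the remaining component of $x$ has length $\norm{P^\perp\tilde x}$ and an independent uniform direction. Under \eqref{eq:surrogate} that direction is also uniform and independent. It is therefore enough to show that the law of
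\[
\big(\sqrt d\,\tilde E\tilde x,\ d\norm{P^\perp\tilde x}^2\big)
\]
is within $o(1)$ of $N(0,I+y\delta Y)\otimes\chi^2_{d-m}$, whenever $\tilde X$ satisfies Lemma~\ref{lem:gram} with $t=m$.

The first component is centered Gaussian with covariance $I+y\tilde E\Delta\tilde E^\top$. Lemma~\ref{lem:gram} gives $\norm{\tilde E\Delta\tilde E^\top-\delta Y}_F\le C\sqrt m\sqrt{m/d}\to0$, so \eqref{eq:tv} applies.

Now condition also on the first component, and let $\Sigma=I+y\Delta$. The vector $\xi=\sqrt dP^\perp\tilde x$ is Gaussian with covariance $\Gamma=\Sigma-\Pi$, where $0\preceq\Pi\preceq\Sigma$ has rank at most $m$. Its conditional mean has expected squared norm at most $\tr\Pi\le2m$, so its squared norm is $o_P(\sqrt d)$. Also $\Gamma\preceq2I$, $\tr\Gamma=d+O(m)$ and $\tr\Gamma^2=(1+\delta)d+O(m)$. By Lyapunov's theorem, $(\norm\xi^2-d)/\sqrt{2d}$ converges in law to $N(0,1)$.

For large $d$, at least $d/4$ eigenvalues $\gamma_l$ of $\Gamma$ are at least $1/2$. Whatever the mean of $\xi$, the characteristic function of this statistic thus has modulus at most
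\[
\prod_l(1+2\gamma_l^2t^2/d)^{-1/4}\le\big(1+t^2/(2d)\big)^{-d/16}\le(1+t^2/32)^{-1}.
\]
Fourier inversion, dominated convergence and Scheff\'e's lemma give convergence in total variation. The same argument applies to $(\chi^2_{d-m}-d)/\sqrt{2d}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:weights}}

In this subsection constants may depend on $\gamma$ and on the constant in the hypothesis. Put
\[
k=h/2,\qquad g(q)=\frac1{1+e^q},\qquad\theta=\frac{\eta}{4\sqrt n},\qquad\zeta=\theta+\frac1m,\qquad G=XX^\top .
\]
Both $\norm{G-I}_F$ and the $\ell_1$ norm of each row of $G-I$ are $O(1/m)$. Call a pair $(j,i)$ \emph{matched} if $\varsigma_j=y_i$. We write $\rms$ for the root mean square over examples, units or matched pairs, as appropriate. A superscript $+$ denotes the next iterate.

\paragraph{The initial signs.}
After scaling, the Gaussian array $\inner{u_j^0}{x_i}$ has covariance $I_h\otimes G$. This is within $O(\sqrt h/m)=o(1)$ of the identity in Frobenius norm. By \eqref{eq:tv}, at a cost of $o(1)$ in probability we may treat the $\epsilon_{ji}$ as independent uniform signs. Define $\psi_j=\frac1n\sum_{i:y_i=\varsigma_j}\epsilon_{ji}\chi_i$. Then $\E\chi_i^4\le3/k^2$ and $\E\psi_j^2\le1/k^2+1/(nk)$. Using these bounds, Hoeffding's inequality and $h\gg\log m$,
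\begin{equation}\label{eq:signs}
\omega:=\rms(\chi_i^2)+\rms(\psi_j)=O_P(\rho^2),\qquad\max_i|\chi_i|=o_P(1).
\end{equation}

\paragraph{The updates.}
Define
\[
a_j=h^{1/2}n^{-1/4}\varsigma_jv_j,\qquad z_{ji}=h^{1/2}n^{1/4}\inner{u_j}{x_i},\qquad b_{ji}=|z_{ji}|,\qquad\tau_{ji}=\sign z_{ji}.
\]
Let $q_{i,\tau}=y_if(\tau x_i)$ and $g_{ji}=g(q_{i,\tau_{ji}})$. Differentiating the loss gives, for $\tau=\pm1$,
\begin{align}
z_{ji}^+&=z_{ji}+\theta a_j\big(\varsigma_jy_i\,\tau_{ji}\,g_{ji}+O(1/m)\big),\label{eq:z}\\
a_j^+&=a_j+\frac\theta n\sum_i\varsigma_jy_i\,g_{ji}b_{ji},\label{eq:a}\\
q_{i,\tau}&=\frac1h\sum_{j:\tau_{ji}=\tau}\varsigma_jy_i\,a_jb_{ji}.\label{eq:q}
\end{align}
Initially $a_j=R_0:=\sigma n^{-1/4}$. In dimension $d\ge m^4$, Gaussian tail bounds show that with probability $1-o(1)$ we have $\norm{U^0}_F\le2\sigma$ and $0<b_{ji}\le R_0/m$ for all $j,i$ at time zero. We work on this event and on the event $\max_i|\chi_i|\le1/2$.

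\paragraph{A reference trajectory.}
Start from $A_0=R_0$ and $B_0=H_0=0$, put $q=AB/4$ and $R=A+B$, and iterate
\[
A^+=A+\theta g(q)B,\qquad B^+=B+\theta g(q)A,\qquad H^+=\big(1+\theta g'(q)A^2/4\big)H+\theta g(q)A .
\]
Then $R^+=(1+\theta g(q))R$ and $0\le A-B\le R_0$. Let $T$ be the first time at which $q\ge\gamma+1$. Up to time $T$ we have $R\le C$ and $g(q)\ge c$, so $R$ grows geometrically. Hence $\theta T\le C\log(1/\sigma)$, and by \eqref{eq:hyper},
\begin{equation}\label{eq:sums}
\zeta\theta T=o(m^{-1/2}),\qquad\sum_{s<t}\theta R_s^p\le CR_t^p\quad(t\le T,\ p=1,2,3).
\end{equation}
Since $-1/4\le g'<0$, induction gives $0\le H\le B$. The increments of $B-H$ are at most $C\theta R^3$, so $B-H\le CR^3$.

To evaluate $H$, note that $q^+-q=\theta g(q)A^2/2+O(\theta R_0R+\theta^2R^2)$. Therefore
\[
\log\big(1+\theta g'(q)A^2/4\big)=\tfrac12\log g(q^+)-\tfrac12\log g(q)+O(\theta R_0R+\theta^2R^2),
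\]
and the errors sum to $o(1)$ by \eqref{eq:sums}. Unrolling the recursion, and using $q_s=B_s^2/4+o(1)$ and $B_{s+1}-B_s=O(\theta)$, we get uniformly for $t\le T$
\begin{equation}\label{eq:H}
H_t=(1+o(1))\sum_{s<t}(B_{s+1}-B_s)\sqrt{\frac{g(q_t)}{g(q_{s+1})}}
=B_t\int_0^1\sqrt{\frac{g(q_t)}{g(q_tr^2)}}\,dr+o(1).
\end{equation}

\paragraph{Uniform bounds.}
Ignore the stopping rule for now. We claim that for a suitable constant $K$, all large $m$ and all times up to $T$,
\begin{equation}\label{eq:ind}
a_j>0\quad\text{and}\quad M_j:=a_j+\max_ib_{ji}\le KR\qquad\text{for every }j.
\end{equation}
Suppose this holds up to time $t<T$. By \eqref{eq:q} the margins are bounded, so $g_{ji}$ is at least a positive constant depending on $K$, which dominates the $O(1/m)$ term in \eqref{eq:z}. A matched $z_{ji}$ therefore moves away from zero and keeps its sign $\epsilon_{ji}$. An unmatched $z_{ji}$ moves by at most $2\theta a_j$, and moves towards zero if it is nonzero. Hence $b_{ji}^+\le\max(b_{ji},2\theta a_j)$ for unmatched pairs. If $a_j^*$ is the largest value of $a_j$ so far, this gives
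\begin{equation}\label{eq:unmatched}
b_{ji}\le2\zeta a_j^*\le2K\zeta R\qquad\text{for unmatched pairs}.
\end{equation}
By \eqref{eq:a}, a step decreases $a_j$ by at most $2\theta\zeta a_j^*$. Thus $a_j^+\ge(1-2\zeta\theta T)a_j^*>0$.

Next, \eqref{eq:q} and \eqref{eq:unmatched} show that every margin is at least $-C_K\zeta$, where $C_K$ may depend on $K$. So $g_{ji}\le1/2+C_K\zeta$, and \eqref{eq:z} and \eqref{eq:a} give $M_j^+\le(1+\theta/2+C_K\theta\zeta)M_j$. On the other hand $g(q)\ge1/2-R^2$. Since $M_j\le2R$ initially,
\[
\frac{M_j^+}{R^+}\le2\exp\Big(\sum_{s<T}\theta R_s^2+C_K\zeta\theta T\Big).
\]
By \eqref{eq:sums}, the first term in the exponent is bounded independently of $K$ and the second tends to zero. A large constant $K$ closes the induction. From now on we absorb $K$ into $C$.

\paragraph{Comparison with the reference.}
For matched pairs put
\[
\bar b_{ji}=B-(B-H)\epsilon_{ji}\chi_i,\qquad\bar g_{ji}=g(q)+g'(q)\epsilon_{ji}\chi_iAH/4 .
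\]
These satisfy $\bar b_{ji}^+=\bar b_{ji}+\theta A\bar g_{ji}$ and $|\bar g_{ji}|\le g(q)+CR^2$. Let $D=\rms(a_j-A)+\rms(b_{ji}-\bar b_{ji})$, so that $D_0\le R_0/m$.

Exactly $k(1+\tau\chi_i)/2$ units matched with $i$ have $\epsilon_{ji}=\tau$. If we replace $(a_j,b_{ji})$ by $(A,\bar b_{ji})$ in \eqref{eq:q} and drop unmatched pairs, we obtain
\[
\tfrac14A(1+\tau\chi_i)\big(B-(B-H)\tau\chi_i\big)=q+\tau\chi_iAH/4+O(R^2\chi_i^2).
\]
By \eqref{eq:ind} and \eqref{eq:unmatched}, these replacements change $q_{i,\tau}$ by at most
\[
\frac{CR}h\sum_{j:\varsigma_j=y_i}\big(|a_j-A|+|b_{ji}-\bar b_{ji}|\big)+C\zeta R^2 .
\]
As $g'$ and $g''$ are bounded, there are numbers $r_i$ such that, for both signs $\tau$ and all matched pairs,
\begin{equation}\label{eq:r}
|q_{i,\tau}-q-\tau\chi_iAH/4|\le r_i,\qquad|g_{ji}-\bar g_{ji}|\le r_i,\qquad\rms(r_i)\le C(RD+R^2\omega+R^2\zeta).
\end{equation}
Subtracting the reference updates from \eqref{eq:z} and \eqref{eq:a}, with sums over $i$ matched with $j$,
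\begin{align*}
(b_{ji}-\bar b_{ji})^+&=b_{ji}-\bar b_{ji}+\theta\Big[\bar g_{ji}(a_j-A)+O\big(Rr_i+R/m\big)\Big],\\
(a_j-A)^+&=a_j-A+\frac\theta n\sum_i\Big[\bar g_{ji}(b_{ji}-\bar b_{ji})+\big(\bar g_{ji}\bar b_{ji}-g(q)B\big)+O(Rr_i)\Big]+O(\theta\zeta R).
\end{align*}
Expanding the product and using $B-H\le CR^3$ gives
\[
\Big|\frac1n\sum_i\bar g_{ji}\bar b_{ji}-g(q)B\Big|\le CR^3\Big(|\psi_j|+\frac1n\sum_i\chi_i^2\Big).
\]
Taking root mean squares and using \eqref{eq:r},
\[
D^+\le(1+\theta g(q))D+C\theta(R^2D+R^3\omega+R\zeta).
\]
Divide by $R^+=(1+\theta g(q))R$ and apply the discrete Gr\"onwall inequality. By \eqref{eq:signs}, \eqref{eq:sums} and $\rho\ge m^{-1/2}$,
\begin{equation}\label{eq:D}
\max_{t\le T}D_t/R_t\le C\big(1/m+\omega+\zeta\theta T\big)=o_P(\rho).
\end{equation}

\paragraph{The stopping time.}
By \eqref{eq:signs}, \eqref{eq:r} and \eqref{eq:D}, the margins at time $t$ equal $q_t+o_P(1)$ in root mean square, uniformly for $t\le T$. So the loss is $\ell(q_t)+o_P(1)$. The sequence $q_t$ increases from $0$ past $\gamma+1$ in steps of size $o(1)$. With probability $1-o(1)$, training therefore stops before $T$, and $q=\gamma+o_P(1)$ when it does. At that time $A,B=2\sqrt\gamma+o_P(1)$, and \eqref{eq:H} gives $\Lambda:=H/B=\lambda+o_P(1)$.

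The component of $u_j$ orthogonal to the training inputs never changes. Its coordinates in the basis $(e_i)$ are $h^{-1/2}n^{-1/4}G^{-1/2}z_j$, where $z_j=(z_{ji})_i$. For matched pairs $z_{ji}=\epsilon_{ji}b_{ji}$. Thus \eqref{eq:unmatched} and \eqref{eq:D} give
\[
\norm{v-\bar v}+\norm{U-\bar U}_F\le Cn^{1/4}(D+\zeta)+2\sigma=o_P(\rho n^{1/4}).
\]

Finally, by \eqref{eq:D}, all but an $o_P(1)$ fraction of the units have $a_j\ge A/2$ and an average matched $b_{ji}$ of at least $B/2$. At each step, every matched $b_{ji}$ of unit $j$ increases by an amount in $[c\theta a_j,2\theta a_j]$. So all matched $b_{ji}$ of such a unit are bounded below by a positive constant. Each point $\tau x_i$ activates at least $k/4$ matched units. By \eqref{eq:q} and \eqref{eq:unmatched}, all margins are positive with probability $1-o(1)$. \qed

\subsection{Proof of Theorems~\ref{thm:gd} and~\ref{thm:norms}}

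Lemma~\ref{lem:gram} with $t=m$ shows that the hypothesis of Lemma~\ref{lem:weights} holds with probability $1-o(1)$.

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Gradient descent is rotation equivariant, so we may take the orientation to be random and, by Lemma~\ref{lem:test}, draw the test point from \eqref{eq:surrogate}. Then $\sqrt d\inner{e_i}x=\sqrt{1+yy_i\delta}\,s_i$, where the $s_i$ are independent standard normals, independent of the training run. As before, we treat the $\epsilon_{ji}$ as independent uniform signs and put $k=h/2$. If $\bar f$ is the network with weights $(\bar v,\bar U)$, then
\[
|f(x)-\bar f(x)|\le\norm{v-\bar v}\norm{Ux}+\norm{\bar v}\norm{(U-\bar U)x}=\sqrt{n/d}\;o_P(\rho).
\]
Let $Z_j=n^{-1/2}\sum_{i:y_i=\varsigma_j}\epsilon_{ji}s_i$, and let $\bar Z_\varsigma$ be the average of $Z_j$ over the units with sign $\varsigma$. Substituting the weights gives
\[
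\bar f(x)=\frac{AB}2\sqrt{\frac nd}\sum_{\varsigma=\pm1}\varsigma\sqrt{1+y\varsigma\delta}\,F_\varsigma,\qquad
F_\varsigma=\frac1k\sum_{j:\varsigma_j=\varsigma}\big[Z_j-(1-\Lambda)\bar Z_\varsigma\big]_+ .
\]

Fix $\varsigma$, restrict sums to its units, and let $s\in\R^n$ collect the $s_i$ of its class. Given $s$, the $Z_j$ are independent, identically distributed and symmetric. Hence $\bar Z_\varsigma$ and $k^{-1}\sum_j\sign Z_j$ are $O_P(k^{-1/2})$. Each $Z_j$ is marginally standard normal, so only an $o_P(1)$ fraction of them lie in $[-k^{-1/4},k^{-1/4}]$. Use the identity $2[z]_+=|z|+z$ and the inequality
\[
\big||z+w|-|z|-w\sign z\big|\le2|w|\,\mathbf 1\{|z|\le|w|\},
\]
with $w=-(1-\Lambda)\bar Z_\varsigma$. This yields
\[
2F_\varsigma=\frac1k\sum_j\big(|Z_j|+\lambda Z_j\big)+o_P(\rho).
\]

Let $\mu=\sqrt{2/\pi}$. The function $\varphi(z)=|z|-\mu-\frac\mu2(z^2-1)$ has no Hermite components of degree below four. Given the signs, two distinct $Z_j,Z_l$ are standard Gaussians with correlation $\varrho=n^{-1}\sum_i\epsilon_{ji}\epsilon_{li}$. Therefore
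\[
\E\big(\E[\varphi(Z_j)\mid s]\big)^2=\E\,\varphi(Z_j)\varphi(Z_l)\le\E\varrho^4\le3/n^2 .
\]
It follows that, given $s$, the summands $|Z_j|+\lambda Z_j$ have mean
\[
\mu+\frac\mu2\big(\norm s^2/n-1\big)+O_P(1/n),
\]
variance $1+\lambda^2-\mu^2+o_P(1)$, and fourth moment $O_P(1)$. Apply the central limit theorem to their sum conditionally on $s$, and then to $\norm s^2$. We obtain $2F_\varsigma/\mu=1+\xi_\varsigma+o_P(\rho)$, where $\xi_+$ and $\xi_-$ are independent and, after division by the square root of
\[
\frac{1+\lambda^2-\mu^2}{\mu^2k}+\frac1{2n}=\frac\kappa h+\frac1m,
\]
converge in law to $N(0,1)$. Consequently $yf(x)$ is a positive multiple of
\[
\sqrt{1+\delta}\,(1+\xi_y)-\sqrt{1-\delta}\,(1+\xi_{-y})+o_P(\rho)=(1+o(1))\delta+\xi_y-\xi_{-y}+o_P(\rho).
\]
Since $\sqrt{2\kappa/h+2/m}$ is of order $\rho$, the formula follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norms}]
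By \eqref{eq:signs}, uniformly in $j$, both $|\bar v_j|$ and $\norm{\bar u_j}$ equal $(2\sqrt\gamma+o_P(1))n^{1/4}/\sqrt h$. Also $\norm{U^0}_F=O_P(\sigma)$. By Lemma~\ref{lem:weights} and the Cauchy--Schwarz inequality, all four quantities equal $(4\gamma+o_P(1))\sqrt n$, and $4\sqrt n=\sqrt{8m}$.

If any network has $\hat L\le\ell(\gamma)$, its average margin is at least $\gamma$ by convexity. For each unit only $n$ examples have $v_jy_i>0$, so
\[
2m\gamma\le\sum_jv_j\sum_iy_i|\inner{u_j}{x_i}|\le\sqrt n\,\norm X_2\sum_j|v_j|\norm{u_j}.
\]
The claim follows from $\norm X_2=1+o_P(1)$.
\end{proof}

\subsection{Proof of the Lower Bounds}

In the next two proofs we may assume that the rows of $U$ are orthonormal and at most $h$ in number, since $\phi$ can absorb a change of basis of the row space.

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
By Lemma~\ref{lem:test} we may use the test distribution \eqref{eq:surrogate}. Condition on $\calS$ and the learner's randomness. Then $\sqrt d\,Ux\sim N(0,I+y\delta UJU^\top)$. The matrix $UJU^\top$ has at most $r=\min(h,m)$ nonzero eigenvalues $\nu_l$, all in $[-1,1]$. In its eigenbasis, the informative coordinates are independent with variances $1+y\delta\nu_l$.

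Each such coordinate can be simulated from $s_l\sim N(0,1+y\delta\omega_l)$, where $\omega_l=\sign\nu_l$, without knowing $y$. Indeed, multiply $s_l$ by $\sqrt{|\nu_l|}$ and add independent $N(0,1-|\nu_l|)$ noise. Extra coordinates can only help. So the error is at least the Bayes error for predicting $y$ from $r$ such variables, for some signs $\omega_l\in\{\pm1\}$.

We evaluate this Bayes error uniformly in the signs. By passing to subsequences, we may assume that $r$ is bounded or tends to infinity. If $r$ is bounded, the error tends to $1/2$ by \eqref{eq:tv}, as required. Otherwise, the Bayes rule is the sign of
\[
\sum_{l=1}^r\omega_l(s_l^2-\vartheta),\qquad\vartheta=\frac{1-\delta^2}{2\delta}\log\frac{1+\delta}{1-\delta}=1+O(\delta^2).
\]
Given $y$, this sum has mean $yr\delta(1+O(\delta))$ and variance $2r(1+O(\delta))$. By the Berry--Esseen theorem the error is $\Phi(-\delta\sqrt{r/2})+o(1)$. The learner that takes $e_1,\dots,e_r$ as the rows of $U$ and applies this rule with $\omega_l=y_l$ attains that value.
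\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We may assume $m\le cd$ for a small absolute constant $c$, since otherwise the bound is trivial for large $C$. Use $\tilde x_i,\tilde x,P$ as in the proof of Lemma~\ref{lem:test}, and put $W=UO$. Then $Ux=W\tilde x\sim N(0,(I+yW\Delta W^\top)/d)$. Comparing both classes with $N(0,I/d)$ by \eqref{eq:tv}, every $\phi$ has error at least $1/2-C\norm{W\Delta W^\top}_F$.

Given $\tilde X$, let $Q$ be a uniformly random orthogonal matrix that fixes the range of $P$ pointwise. Replacing $O$ by $OQ$ changes neither its conditional law nor the training set. So we may replace $W$ by $WQ$. Decompose
\[
\Delta=P\Delta P+\nu P^\perp+(P\Delta P^\perp+P^\perp\Delta P)+\Delta_0,\qquad\nu=\frac{\tr(P^\perp\Delta)}{d-m}.
\]
Here $|\nu|\le m/(d-m)$ because $\tr\Delta=0$. The matrix $\Delta_0$ is traceless, supported on the range of $P^\perp$, and has $\norm{\Delta_0}_F^2\le d$.

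The first two terms contribute at most $\sqrt h(\norm{P\Delta P}_2+|\nu|)$ to $\norm{WQ\Delta Q^\top W^\top}_F$. For a uniform unit vector $w$ in the range of $P^\perp$ and a fixed vector $a$,
\[
\E\inner aw^2\le\frac{\norm a^2}{d-m},\qquad\E(w^\top\Delta_0w)^2\le\frac{2\norm{\Delta_0}_F^2}{(d-m)^2}.
\]
By these bounds and polarization, each entry contributed by the last two terms has second moment at most $C/d$ over $Q$. Hence
\[
\E\norm{W\Delta W^\top}_F\le\sqrt h\,\E\norm{P\Delta P}_2+Cm\sqrt h/d+Ch/\sqrt d .
\]
By Lemma~\ref{lem:gram} with $t=cd$, we have $\tilde X\tilde X^\top\succeq I/2$ except with probability $4e^{-cd}$. On that event $\norm{P\Delta P}_2\le2\norm{\tilde X\Delta\tilde X^\top}_2$, and in any case $\norm{P\Delta P}_2\le1$. Integrating the second tail bound of the lemma gives
\[
\E\norm{P\Delta P}_2\le C\big(\delta+\sqrt{\delta m/d}+m/d\big)\le C(\delta+m/d).\qedhere
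\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Let $C_0\ge1$ be the constant of Theorem~\ref{thm:finite}, and take a realizable $\Delta$ with $\delta=\varepsilon/(3C_0\sqrt h)$. For large $C$, each of the three terms subtracted in that theorem is at most $\varepsilon/3$. This proves the first property.

For the second, let the width and the sample size both equal $2Kh$ for an integer $K$, and take $\sigma=\eta=1/m$ and any fixed $\gamma$. The main term in Theorem~\ref{thm:gd} is $\Phi\big(-\frac{\varepsilon}{3C_0}\sqrt{K/(\kappa+1)}\big)$, which is below $\varepsilon/2$ for large $K$. The $o(1)$ term vanishes along every sequence with $h\to\infty$ and $d\ge(2Kh)^4$. It is therefore below $\varepsilon/2$ for all large $h$, uniformly over such $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Again use the test distribution \eqref{eq:surrogate}. For a fixed classifier $f$ with values $\pm1$, let $\adv_f(J)=\E[yf(x)\mid J]$, so that its error is $(1-\adv_f(J))/2$. The frame $(e_i)$ is uniformly distributed. So $J$ has the law of $QJ_0Q^\top$, where $Q$ is uniform on $SO(d)$ and $J_0$ has $n$ eigenvalues $+1$, $n$ eigenvalues $-1$ and the rest zero. In particular $J$ and $-J$ have the same law. Since $\adv_f$ is odd, it has mean zero.

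By \eqref{eq:tv}, the map $Q\mapsto\adv_f(QJ_0Q^\top)$ is $C\delta$-Lipschitz in Frobenius norm. An $L$-Lipschitz function on $SO(d)$ is sub-Gaussian with variance proxy $CL^2/d$ \cite[Chapter~5]{meckes}. If each member of a family of functions of $J$ is centered and sub-Gaussian with variance proxy $s^2$, then a member selected by a random index $\hat f$ has expectation at most $s\sqrt{2I(\hat f;J)}$ \cite{xr}. As $J$ is a function of $\calS$,
\[
\E\adv_{\hat f}(J)\le C\delta\sqrt{I(\hat f;\calS)/d}.
\]

For the second claim, let $P_0=N(0,I/d)$. The density of \eqref{eq:surrogate} relative to $P_0$ has second moment $(1-\delta^2)^{-m/2}\le e^{\delta^2m}$. So for all $J$,
\[
|\adv_f(J)-\adv_{f'}(J)|\le e^{\delta^2m/2}\norm{f-f'}_{L^2(P_0)}.
\]
A class of VC dimension $p$ has an $\varepsilon$-net in $L^2(P_0)$ of size $(C/\varepsilon)^{Cp}$ \cite{haussler}. Take $\varepsilon=e^{-\delta^2m/2}/m$ and replace $\hat f$ by its nearest net point. The advantage changes by at most $1/m$, and the mutual information is now at most $Cp(\delta^2m+\log m)$.
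\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:groups}]
For a unit vector $w$ and a code $b$, consider the hidden unit $(x,b')\mapsto[\inner wx+\inner b{b'}-r]_+$. It equals $[\inner wx]_+$ on group $b$. It vanishes on all other groups when $\norm x\le2$, which has probability $1-o(1)$. We can therefore combine one network per group into a single two layer network. Using $f^*$ in each group takes $4N$ units. Using $\sum_iy_i|\inner{e_i}x|$, summed over the examples of each group, takes $2m$ units. Under \eqref{eq:surrogate}, this sum times $y\sqrt d$ has mean at least $cm_0\delta$ and variance at most $2m_0$. Its error tends to zero by Chebyshev's inequality.

For the lower bound, let $\calS_b$ be the sample of group $b$. Restricted to that group, any learner is a randomized learner with input $\calS_b$, so Theorem~\ref{thm:bits} applies. The samples are independent, so $\sum_bI(\hat f;\calS_b)\le I(\hat f;\calS)$. Averaging over groups and using concavity, the risk is at least
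\[
\frac12-C\delta\sqrt{\frac{I(\hat f;\calS)}{Nd}}-o(1)=\frac12-C\sqrt{\frac{I(\hat f;\calS)\log m_0}{md}}-o(1).\qedhere
\]
\end{proof}

\end{document}
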